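\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bh}{\mathbf h}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\hb}{\widehat{\bm\beta}}
\newcommand{\bdelta}{\bm\delta}
\newcommand{\bgamma}{\bm\gamma}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bxi}{\bm\xi}
\newcommand{\beps}{\bm\varepsilon}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tp}{^{\top}}

\title{Exact Signal Thresholds for High-Dimensional Thresholded Regression}
\author{Claude}
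\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares with the hard-thresholding or $L_0$-penalty recovers a sparse linear model when the robust spark of the design, with bound $c$, exceeds twice the model size $s$ and the signals are strong enough. The order of the required signal strength is known. In this paper we find its exact value. Let $s=p^{\vartheta+o(1)}$ and measure the smallest signal in units of $c^{-1}\sigma\{2(\log p)/n\}^{1/2}$. For every $c\in(0,1)$ we give a constant $\kappa^*<2$ above which the suitably tuned global minimizer equals the oracle estimator on every such design, and below which no deterministic penalty level has this property. For $c\le1/2$,
\[
\kappa^*=\max\big\{1+\sqrt\vartheta,\ 2\sqrt{(1-c^2)(1-\vartheta)}\big\}.
\]
The first term is the threshold of orthogonal designs. The second arises from false models that replace all true covariates at once. For $c\ge\sqrt2-1$ we determine the whole region of successful penalty levels and signal strengths, up to its boundary. We also obtain the exact threshold of best subset selection for every $c$, and show that the universal threshold can fail at any fixed multiple of the optimal signal strength.
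\end{abstract}

\section{Introduction}\label{sec1}

Penalized least squares is a standard way of searching for a small model among many covariates. Nonconvex penalties are attractive for this purpose because they can reproduce the oracle estimator, the least-squares fit on the true model (Fan and Li, 2001). The $L_0$-penalty and its continuous counterpart, the hard-thresholding penalty, are the benchmarks of this family. Zheng, Fan and Lv (2014) called the resulting method thresholded regression and studied its global minimizer under a single design assumption: the true model size $s$ is less than half the robust spark with bound $c$. Their main theorem gives model selection consistency and oracle inequalities when the smallest nonzero coefficient $b_0$ satisfies
\begin{equation}\label{old}
b_0>4\sqrt{10}\,c^{-2}\sigma\sqrt{(2s+1)\{\log(n\vee p)\}/n}.
\end{equation}

The factor $\sqrt s$ in (\ref{old}) is known to be unnecessary. Zhang and Zhang (2012) proved selection consistency of the global $L_0$ solution at a signal strength of order $c^{-1}\sigma\sqrt{(\log p)/n}$, where $c^2$ is a lower sparse eigenvalue. Shen et al.\ (2013), Guo, Zhu and Fan (2020), Roy, Tewari and Zhu (2023) and Zhang, Liu and Yang (2026) gave conditions in terms of the separation between models, which can hold even when sparse eigenvalues are small. Gao and Aragam (2025) showed that subset selection is optimal in order for correlated Gaussian designs. These results do not identify the leading constant.

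Exact constants are available for special designs. In the sequence model, the threshold for exact recovery is $\sqrt{2\log p}+\sqrt{2\log s}$ standard errors (Butucea et al., 2018). For designs with independent Gaussian entries, see Ndaoud and Tsybakov (2020) and Roy, Tewari and Zhu (2022). Closest to our work are Ji and Jin (2012) and Jin, Zhang and Zhang (2014). They studied phase diagrams of $L_0$-regularization for tridiagonal and block diagonal Gram matrices with randomly placed signals, and found that the method can be suboptimal. Two questions remain. How strong must the signals be when the robust spark condition is all that is known about the design? And which penalty levels then work?

The contributions of this paper are of two kinds. First, we find the exact signal threshold for the estimator and the design assumption of Zheng, Fan and Lv (2014). For every $c$ it is smaller than $2c^{-1}\sigma\sqrt{2(\log p)/n}$. It equals $c^{-1}$ times the orthogonal threshold when $s\ge p^{9/25}$, and can be almost twice that value for sparser models. Second, we describe the role of the penalty level. For $c\ge\sqrt2-1$ we give the exact signal strength needed at each level, and its dependence on the ratio of the robust spark to $s$. For very sparse models the best level is strictly larger than the universal threshold. Our positive results allow dependent sub-Gaussian errors and use no upper sparse eigenvalue. The matching negative results hold whenever $s\log p=o(n)$.

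Section \ref{sec2} introduces the estimator. Section \ref{sec3} states the exact thresholds, and Section \ref{sec4} discusses the choice of the regularization parameter. The theorems are proved in Appendix \ref{appA} and the lemmas in Appendix \ref{appB}.

\section{Thresholded regression}\label{sec2}

We work with the linear model $\by=\bX\bbeta_0+\beps$, where $\bX=(\bx_1,\ldots,\bx_p)$ is a deterministic $n\times p$ matrix with $\|\bx_j\|_2=\sqrt n$. Write $S=\supp(\bbeta_0)$, $s=|S|$ and $b_0=\min_{j\in S}|\beta_{0,j}|$. The oracle estimator $\hb^S$ is the least-squares estimator supported on $S$.

\begin{definition}[Zheng, Fan and Lv, 2014]
For $c\in(0,1)$, the robust spark $M=\mathrm{rspark}_c(\bX)$ is the largest integer $M\le p+1$ such that
\begin{equation}\label{spark}
n^{-1/2}\|\bX\bdelta\|_2\ge c\|\bdelta\|_2\quad\text{whenever }\|\bdelta\|_0<M.
\end{equation}
\end{definition}

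The thresholded regression estimator is
\begin{equation}\label{est}
\hb\in\arg\min_{\|\bbeta\|_0<M/2}\Big\{(2n)^{-1}\|\by-\bX\bbeta\|_2^2+\sum_{j=1}^pp_\lambda(|\beta_j|)\Big\},
\end{equation}
where $p_\lambda(t)$ is either the hard-thresholding penalty $\{\lambda^2-(\lambda-t)_+^2\}/2$ or the $L_0$-penalty $\lambda^21_{\{t\ne0\}}/2$. The next lemma lets us treat the two together. It is a constrained version of an observation of Soubies, Blanc-F\'eraud and Aubert (2015).

\begin{lemma}\label{L1}
For every minimizer in (\ref{est}) with the hard-thresholding penalty, there is a minimizer with the $L_0$-penalty having the same support. If the latter problem has a unique minimizer, then so does the former, and the two coincide.
\end{lemma}

We say that $\hb$ has the \emph{oracle property} if, with probability tending to one and for both penalties, the minimizer in (\ref{est}) is unique, has support $S$ and equals $\hb^S$. We say that $\hb$ \emph{fails} if, with probability tending to one and for both penalties, no minimizer has support $S$.

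\section{Global properties and exact thresholds of thresholded regression}\label{sec3}

\subsection{Technical conditions}

Let $\lambda_u=\sigma\sqrt{2(\log p)/n}$ be the universal threshold. Limits are taken as $n\to\infty$, and the constants $c\in(0,1)$, $R\ge2$ and $\kappa>0$ are fixed.

\begin{condition}\label{C1}
$E\exp(\bw\tp\beps)\le\exp(\sigma^2\|\bw\|_2^2/2)$ for all $\bw\in\mathbb R^n$.
\end{condition}

\begin{condition}\label{C2}
For all large $n$, $s<M/R$ and $b_0\ge\kappa c^{-1}\lambda_u$.
\end{condition}

\begin{condition}\label{C3}
$s\to\infty$ and $(\log s)/\log p\to\vartheta\in[0,1)$.
\end{condition}

Condition \ref{C1} includes $N(\mathbf 0,\sigma^2I_n)$ errors. With $R=2$, the first part of Condition \ref{C2} is exactly the design assumption of Zheng, Fan and Lv (2014). Our aim is to find the smallest $\kappa$ in the second part. Condition \ref{C3} specifies the regime in which this constant is computed.

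The positive results hold along every sequence satisfying these conditions, and hence uniformly over designs and coefficients. The negative results are stated in the \emph{Gaussian setting}. By this we mean $\beps\sim N(\mathbf 0,\sigma^2I_n)$ and an arbitrary sequence $(n,p,s)$ satisfying Condition \ref{C3} and $s\log p=o(n)$.

Throughout, put
\[
\omega=1-c^2,\qquad \tau=\sqrt\vartheta,\qquad \nu=\sqrt{1-\vartheta}.
\]
For a penalty level $\lambda=\ell\lambda_u$ with $\ell\ge1$, define
\begin{gather}
G(z,a)=\ell^2(1-z)+z(2\nu a-a^2),\qquad N(z)=\max(2z-1,\,R-1),\nonumber\\
F_R(\ell)=\sup\Big\{\big[G(z,a)+\omega z^2a^2/N(z)\big]^{1/2}:\ z\ge0,\ a\ge0,\ G(z,a)\ge0\Big\}.\label{F}
\end{gather}
The variables describe a competing model. It has $z$ false covariates for each missed true one, with coefficients of size $a\lambda_u$. The constants in our theorems are
\begin{equation}\label{kappas}
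\kappa_R(\ell)=\max\{\ell+\tau,F_R(\ell)\},\qquad
\kappa^*=\inf_{\ell\ge1}\kappa_2(\ell),\qquad
\kappa_0=\max\{1+\tau,\nu\psi(c)\},
\end{equation}
where $\psi(c)=2\sqrt{1-c^2}$ for $c^2\le1/2$ and $\psi(c)=1/c$ for $c^2\ge1/2$.

\subsection{Global properties and exact thresholds}

Our main theorem replaces (\ref{old}) by a condition whose constant cannot be improved.

\begin{theorem}\label{T1}
Let $R=2$ and $c\in(0,1)$.
\begin{itemize}
\item[\rm(a)] {\rm(Oracle property).} Assume Conditions \ref{C1}--\ref{C3} with $\kappa>\kappa^*$. There is $\ell>1$, depending only on $(c,\vartheta,\kappa)$, such that $\hb$ with $\lambda=\ell\lambda_u$ has the oracle property. Moreover, for each $\eta>0$, with probability tending to one,
\begin{gather*}
n^{-1/2}\|\bX(\hb-\bbeta_0)\|_2\le(1+\eta)\sigma\sqrt{s/n},\\
\|\hb-\bbeta_0\|_q\le(1+\eta)c^{-1}\sigma s^{1/q}n^{-1/2}\quad\text{for all }q\in[1,2],\\
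\|\hb-\bbeta_0\|_\infty\le(1+\eta)c^{-1}\sigma\sqrt{2(\log s)/n}.
\end{gather*}
\item[\rm(b)] {\rm(Sharpness).} In the Gaussian setting with $\kappa<\kappa^*$, for every deterministic sequence $\lambda$ there are $\bX$ and $\bbeta_0$ satisfying Condition \ref{C2} for which $\hb$ fails along a subsequence.
\item[\rm(c)] {\rm(Value of the threshold).} Always $\kappa_0\le\kappa^*<2$. If $c\le1/2$ or $\vartheta=0$, then $\kappa^*=\kappa_0$.
\end{itemize}
\end{theorem}

In these units, (\ref{old}) asks for $\kappa$ to be at least $4c^{-1}\sqrt{5(2s+1)}$. Theorem \ref{T1} shows that $\kappa=2$ always suffices. Letting $c$ and $\vartheta$ tend to zero shows that no smaller number does. The loss bounds in part (a) are the usual ones for the oracle estimator, and they do not contain the factor $\sqrt{\log n}$ of the earlier theorem. The proof also gives the oracle property for bounded $s$ when $p\to\infty$ and $\kappa>\psi(c)$.

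The term $1+\tau$ is a lower bound for every selection procedure when $n>p$. To see this, take $\bx_j=\sqrt n\,(c\be_j+\sqrt\omega\,\be_{p+1})$, and let all nonzero coefficients equal $\kappa c^{-1}\lambda_u$. The problem is then the sequence model of Butucea et al.\ (2018). Under a uniform prior on $S$, the Bayes rule selects the $s$ largest of $y_1,\ldots,y_p$, and its success probability tends to zero if $\kappa<1+\tau$. For $c\le1/2$, thresholded regression attains this bound exactly when
\[
\sqrt\vartheta\ge(3-4c^2)/(5-4c^2).
\]
Since $\kappa^*$ is nonincreasing in $c$, the bound is attained for all $c$ once $\vartheta\ge9/25$.

The next theorem treats each penalty level separately and allows any $R\ge2$.

\begin{theorem}\label{T2}
\begin{itemize}
\item[\rm(a)] {\rm(Success).} Assume Conditions \ref{C1}--\ref{C3} with $c\ge\sqrt2-1$. If $\lambda=\ell\lambda_u$ with $\ell>1$ and $\kappa>\kappa_R(\ell)$, then $\hb$ has the oracle property.
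\item[\rm(b)] {\rm(Failure).} In the Gaussian setting, let $c\in(0,1)$ and $\lambda/\lambda_u\to\ell\in[0,\infty]$. If $\ell<1$, or $\ell=\infty$, or $\kappa<\kappa_R(\ell)$, then $\hb$ fails for some $\bX$ and $\bbeta_0$ satisfying Condition \ref{C2}.
\end{itemize}
\end{theorem}

The requirement $\ell>1$ guards against adding one false covariate, and $\kappa>\ell+\tau$ against deleting one true covariate. The requirement $\kappa>F_R(\ell)$ guards against exchanging the whole true model for a disjoint one. It appears because (\ref{spark}) constrains only a limited number of columns at a time.

This last requirement changes the appropriate penalty level. For $\ell>\nu$, the choice $a=\nu$ in (\ref{F}) gives
\begin{equation}\label{blow}
F_R(\ell)^2\ge\omega\nu^2z^2/N(z)\quad\text{with }z=\ell^2/(\ell^2-\nu^2).
\end{equation}
When $\vartheta=0$, the same choice with $z\to\infty$ gives $F_R(1)=\infty$. Thus for $s=p^{o(1)}$ the level $\lambda=\{1+o(1)\}\lambda_u$, which is the risk inflation criterion of Foster and George (1994), can fail for arbitrarily large fixed $\kappa$ and $R$ and for any $c<1$.

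Finally, we consider best subset selection with known $s$. This also limits what data-driven tuning can achieve.

\begin{theorem}\label{T3}
Let $R=2$ and $c\in(0,1)$.
\begin{itemize}
\item[\rm(a)] {\rm(Success).} Under Conditions \ref{C1}--\ref{C3} with $\kappa>\kappa_0$, with probability tending to one $S$ is the unique set of size $s$ minimizing the residual sum of squares.
\item[\rm(b)] {\rm(Failure).} In the Gaussian setting with $\kappa<\kappa_0$, there are $\bX$ and $\bbeta_0$ satisfying Condition \ref{C2} such that, with probability tending to one, another set of size $s$ has a strictly smaller residual sum of squares. On that event no minimizer in (\ref{est}) has support $S$, for any $\lambda\ge0$.
\end{itemize}
\end{theorem}

Hence, if $c\le1/2$ or $\vartheta=0$, one deterministic penalty level attains the same threshold as the best point on the solution path. This is not so for all $(c,\vartheta)$. For $c^2=0.9$ and $\tau=1/19$ we have $\kappa_0=20/19$, while (\ref{blow}) gives $F_2(\ell)>1.4$ for $1\le\ell\le1.01$. Therefore $\kappa^*\ge\kappa_0+0.01$ in that case.

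The proofs treat separately the models that miss few and many true covariates. For the first kind, we show that the missed covariates are almost determined by the false ones, which reduces the cost of a union bound. We combine this with an energy increment argument in the style of Frieze and Kannan (1999). For the second kind, we condition on failure and average several copies of the false solution to obtain a vector that violates (\ref{spark}). The averaging comes from Maurey's empirical method (Pisier, 1981), which Oliveira (2016) applied to sparse eigenvalues. For small $c$ we use copies that share part of their support, with a two-level noise bound like that of the generalized random energy model (Derrida, 1985).

\section{Implementation}\label{sec4}

For $c\le1/2$, the proof of Theorem \ref{T1} gives an explicit range for $\lambda=\ell\lambda_u$:
\begin{equation}\label{ellstar}
\ell_*<\ell<\ell_*\kappa/\kappa_0,\qquad
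\ell_*=\max\Big\{1,\ \nu\Big(\sqrt\omega+\frac1{4\sqrt\omega}\Big)\Big\}\le\frac54.
\end{equation}
Table \ref{tab} evaluates these formulas. For $c>1/2$ one may take any $\ell>1$ with $\kappa_2(\ell)<\kappa$.

\begin{table}[ht]
\centering
\caption{Threshold $\kappa^*$, with the penalty level $\ell_*$ in parentheses}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
$\vartheta$&0&0.1&0.2&0.3&0.5\\ \hline
$c=1/4$&1.94 (1.23)&1.84 (1.16)&1.73 (1.10)&1.62 (1.03)&1.71 (1)\\
$c=1/2$&1.73 (1.15)&1.64 (1.10)&1.55 (1.03)&1.55 (1)&1.71 (1)\\
$1+\sqrt\vartheta$&1&1.32&1.45&1.55&1.71\\ \hline
\end{tabular}
\end{table}

The $L_0$ criterion of each model is affine in $\lambda^2$, so the oracle property holds simultaneously for all levels between two successful ones. In particular, $\sigma$ may be replaced by any estimator with $\widehat\sigma/\sigma\to1$ in probability. The positive results also hold if $M$ in (\ref{est}) is replaced by any integer in $(Rs,M]$, since the proofs use only (\ref{spark}).

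Our results are asymptotic, and they concern the global minimizer rather than an algorithm for finding it. We do not treat the boundary cases. For $c<\sqrt2-1$ we have found the optimal threshold and a penalty level attaining it, but not the threshold at every other level.

\appendix

\section{Proofs of main results}\label{appA}

\subsection{Notation and key lemmas}

Divide $\by$ by $\sigma$ and $\bX$ by $\sqrt n$, and multiply $\bbeta$ and $\lambda$ by $\sqrt n/\sigma$. From now on, $\sigma=1$, the columns have unit norm, and $\lambda_u$ becomes $u=\sqrt{2\log p}$. We write $\|\cdot\|$ for the Euclidean norm and $\bmu=\bX\bbeta_0$. For a set $T$, let $P_T$ be the projection onto the span of $\bX_T$, let $\hb^T$ be the least-squares estimator supported on $T$, and let $\RSS(T)=\|(I-P_T)\by\|^2$.

A \emph{pair} $(A,B)$ consists of $A\subset S$ and $B\subset S^c$, not both empty. We always write $k=|A|$, $m=|B|$, $T=(S\setminus A)\cup B$ and
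\[
\Delta(A,B)=\RSS(T)-\RSS(S)+\lambda^2(m-k).
\]
The pair is \emph{admissible} if $|T|<M/2$. By Lemma \ref{L1}, the oracle property holds if, with probability tending to one, all admissible pairs have $\Delta>0$. Likewise $\hb$ fails if, with probability tending to one, some admissible pair has $\Delta<0$.

\begin{lemma}\label{L2}
Assume Conditions \ref{C1}--\ref{C3}, and let $\lambda=\ell u$ with $\ell>1$ and $\kappa>\ell+\tau$. There are constants $K,\eta_0>0$ such that, with probability tending to one, every pair with $\Delta\le0$ has $m\le Kk$ and $k>\eta_0s$.
\end{lemma}

\begin{lemma}\label{L3}
Under the assumptions of Lemma \ref{L2}, suppose that the probability that some admissible pair has $\Delta\le0$ does not tend to zero. Then there are $z>0$ and $a\ge0$ with $G=G(z,a)\ge0$ such that the following hold, where $f=1-1/z$.
\begin{itemize}
\item[\rm(i)] $\kappa^2\le G+\omega za^2$.
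\item[\rm(ii)] If $c\ge\sqrt2-1$, then $\kappa^2\le G+\omega z^2a^2/N(z)$.
\item[\rm(iii)] If $z>1$ and $c^2\ge1/10$, then $\kappa^2\le G+\omega(1-f/2)za^2$.
\item[\rm(iv)] If $z>1$ and $t\in(0,1)$, then $t\kappa^2\le G+(1-\Gamma)za^2$, where
\[
\Gamma=\Big(\frac{1-f}{1-t}+\frac f{1-t/2}\Big)^{-1}+tc^2(1-f/2).
\]
\end{itemize}
If the supposition holds for the pairs with $m=k$, we may take $z=1$.
\end{lemma}

\begin{lemma}\label{L4}
In the Gaussian setting, let $\lambda/u\to\ell\in[0,\infty]$. In each of the following cases there are $\bX$ and $\bbeta_0$ satisfying Condition \ref{C2} such that, with probability tending to one, some admissible pair has $\Delta<0$:
\[
\text{\rm(i) }\ell<1;\quad\text{\rm(ii) }\ell\ge1,\ \kappa<\ell+\tau;\quad
\text{\rm(iii) }1\le\ell\le\kappa<F_R(\ell);\quad\text{\rm(iv) }R=2,\ \kappa<\kappa_0.
\]
In case {\rm(iv)} the pair has $m=k$, and the construction does not depend on $\lambda$.
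\end{lemma}

We also need one elementary inequality. Let $t_0=\min\{1,1/(2\omega)\}$, so that $1/(1-t_0\omega)=t_0\psi(c)^2$. If $G=G(z,a)\ge0$, maximizing a quadratic in $a$ gives
\begin{equation}\label{basic}
t_0(G+\omega za^2)\le G+t_0\omega za^2\le\ell^2(1-z)+zt_0\nu^2\psi(c)^2.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

We use Theorem \ref{T2}, whose proof in Section \ref{pfT2} is independent of this one.

\medskip\noindent\textbf{Part 1: Oracle property for $c>1/2$.}
Choose $\ell\ge1$ with $\kappa_2(\ell)<\kappa$. For $\rho\ge1$, the value of $G$ at $(\rho\ell,z,\rho a)$ is at most $\rho^2$ times its value at $(\ell,z,a)$. Hence $\kappa_2(\rho\ell)\le\rho\kappa_2(\ell)$, and we may assume $\ell>1$. Theorem \ref{T2}(a) now applies.

\medskip\noindent\textbf{Part 2: Oracle property for $c\le1/2$ and $\kappa>\kappa_0$.}
Here $t_0=1/(2\omega)$ and $\kappa_0=\max(1+\tau,2\nu\sqrt\omega)$. We first check that $\ell_*$ in (\ref{ellstar}) satisfies
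\[
\ell_*+\tau\le\kappa_0,\qquad\sqrt{2\omega}\,\ell_*\le\kappa_0.
\]
The first inequality is clear if $\ell_*=1$. Otherwise $\tau^2<\ell_*^2-\nu^2=\nu^2\{\sqrt\omega-1/(4\sqrt\omega)\}^2$, so $\ell_*+\tau\le2\nu\sqrt\omega$. The second is clear if $\ell_*\le\sqrt2\nu$. Otherwise $\ell_*=1$ and $\tau^2>1/2$, so $\sqrt2<1+\tau$.

Take $\ell$ as in (\ref{ellstar}). Then $\ell>1$ and
\begin{equation}\label{kbig}
\kappa>\max\{\ell+\tau,\ \ell\sqrt{2\omega},\ 2\nu\sqrt\omega\}.
\end{equation}
Also $\ell^2/\nu^2\ge\omega+1/2+1/(16\omega)$. This is at least $4/3$ because $\omega\ge3/4$, and at least $13/9$ if $c^2<1/10$.

Suppose that the oracle property does not hold, and take $(z,a)$ from Lemma \ref{L3}. If $z\le1$, then part (i) and (\ref{basic}) give $t_0\kappa^2\le\max(\ell^2,2\nu^2)$, contrary to (\ref{kbig}). So let $z>1$. We claim that for some $\Gamma>0$,
\begin{equation}\label{Gam}
t_0\kappa^2\le G+(1-\Gamma)za^2,\qquad 1/\Gamma\le2(1-f)+f\ell^2/\nu^2.
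\end{equation}
If $c^2\ge1/10$, multiply (iii) by $t_0\le1$ to obtain the first inequality with $\Gamma=1/2+f/4$. By convexity, $1/\Gamma\le2(1-f)+4f/3$.

If $c^2<1/10$, use (iv) with $t=t_0\in[1/2,5/9]$. Put $\varrho=t/(2-t)$. Then $\varrho\ge1/3$, $(1-t)\varrho\ge1/6$ and $tc^2=t-1/2\le1/18$. Expanding the geometric series,
\[
\Gamma=\frac{1-t}{1-f\varrho}+\Big(t-\frac12\Big)\Big(1-\frac f2\Big)\ge\frac12+\frac{5f}{36}+\frac{f^2}{18}.
\]
The product of the right side and $2-5f/9$ equals $1+(11f^2-10f^3)/324\ge1$. Thus $1/\Gamma\le2(1-f)+13f/9$, and (\ref{Gam}) holds in both cases.

Since $1-z=-zf$ and $z(1-f)=1$, (\ref{Gam}) yields
\[
t_0\kappa^2\le-\ell^2zf+z(2\nu a-\Gamma a^2)\le-\ell^2zf+z\nu^2/\Gamma\le2\nu^2,
\]
again contrary to (\ref{kbig}).

\medskip\noindent\textbf{Part 3: Sharpness and value of the threshold.}
For (b), pass to a subsequence on which $\lambda/u$ converges in $[0,\infty]$ and apply Theorem \ref{T2}(b).

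Taking $z=1$ in (\ref{F}) gives $F_2(\ell)^2\ge\max_{0\le a\le2\nu}(2\nu a-c^2a^2)=\nu^2\psi(c)^2$. Hence $\kappa^*\ge\kappa_0$, and Parts 1 and 2 prove the oracle property in (a). For $c\le1/2$, Part 2 and (b) give $\kappa^*=\kappa_0<2$. Since $F_2$ is nonincreasing in $c$, we have $\kappa^*<2$ for all $c$.

If $\vartheta=0$, take $\ell^2=t_0\psi(c)^2$, so that $1<\ell\le\psi(c)$. Since $N(z)\ge z$, (\ref{basic}) gives $F_2(\ell)\le\psi(c)$, and so $\kappa^*=\psi(c)=\kappa_0$. The proofs of Lemma \ref{L2} and Lemma \ref{L3}(i) use $p\to\infty$ but not $s\to\infty$. With this $\ell$, Lemma \ref{L3}(i) and (\ref{basic}) therefore also give the oracle property for bounded $s$ when $\kappa>\psi(c)$.

\medskip\noindent\textbf{Part 4: Prediction and estimation losses.}
When $\hb=\hb^S$, we have $\bX(\hb-\bbeta_0)=P_S\beps$. For $\rho>1$, Lemma \ref{L5} below with $\theta=1-1/\rho$ gives
\[
P(\|P_S\beps\|^2>\rho s)\le\exp\{-s(\rho-1-\log\rho)/2\}\to0.
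\]
This proves the prediction bound. The $L_q$ bounds follow from (\ref{spark}) and H\"older's inequality. For $j\in S$, (\ref{spark}) shows that $c(\widehat\beta^S_j-\beta_{0,j})=\bw\tp\beps$ for some deterministic $\bw$ with $\|\bw\|\le1$. Hence
\begin{equation}\label{sup}
P(c\|\hb^S-\bbeta_0\|_\infty>x)\le2se^{-x^2/2},
\end{equation}
which gives the last bound and completes the proof.

\subsection{Proof of Theorem \ref{T2}}\label{pfT2}

In (a), we have $\kappa>\ell+\tau$. If the oracle property did not hold, Lemma \ref{L3}(ii) would give $\kappa\le F_R(\ell)$, a contradiction. Part (b) is covered by cases (i)--(iii) of Lemma \ref{L4}.

\subsection{Proof of Theorem \ref{T3}}

Pairs with $m=k$ are admissible, and their $\Delta$ does not depend on $\lambda$. For (a), choose $\ell>1$ with $\ell+\tau<\kappa$. If (a) were false, Lemma \ref{L3}(i) with $z=1$ and (\ref{basic}) would give $\kappa\le\nu\psi(c)$, a contradiction. Part (b) follows from Lemma \ref{L4}(iv) and Lemma \ref{L1}.

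\section{Proofs of lemmas}\label{appB}

\subsection{Proof of Lemma \ref{L1}}

Let $Q_H\le Q_0$ be the objectives for the two penalties. Minimizers exist because the feasible set is a finite union of subspaces on which $\bX$ is injective. Suppose that $\bbeta$ minimizes $Q_H$ and $0<|\beta_j|<\lambda$. On the segment from $0$ to $\lambda\,\mathrm{sgn}(\beta_j)$, the quadratic terms of the loss and the penalty cancel, so $Q_H$ is affine in the $j$th coordinate. It has an interior minimum there and is therefore constant.

Moving such coordinates, one at a time, to either endpoint gives minimizers of $Q_H$ at which $Q_H=Q_0$. These also minimize $Q_0$. Always moving away from zero preserves the support. Moving to zero gives a different minimizer of $Q_0$, so no such coordinate exists when $Q_0$ has only one minimizer.

\subsection{Lemma \ref{L5} and its proof}

The following bound is standard; see Hsu, Kakade and Zhang (2012) for the argument.

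\begin{lemma}\label{L5}
Under Condition \ref{C1} with $\sigma=1$, let $Y$ be the maximum of $\|\Pi\beps\|^2$ over at most $N_0$ deterministic orthogonal projections $\Pi$ of rank at most $d$. For $\theta\in(0,1)$, put $H=2\log N_0-d\log(1-\theta)$. Then, for $x>0$ and any event $\mathcal A$ of positive probability,
\[
P(\theta Y>H+2x)\le e^{-x},\qquad \theta E(Y\mid\mathcal A)\le H-2\log P(\mathcal A).
\]
\end{lemma}

\noindent\textit{Proof.} With an independent $\bg\sim N(\mathbf 0,I)$,
\[
Ee^{\theta\|\Pi\beps\|^2/2}=Ee^{\sqrt\theta\,\bg\tp\Pi\beps}\le Ee^{\theta\|\Pi\bg\|^2/2}\le(1-\theta)^{-d/2}.
\]
Thus $Ee^{\theta Y/2}\le e^{H/2}$. The two claims follow from Markov's and Jensen's inequalities.

\medskip
In the proofs of Lemmas \ref{L2} and \ref{L3}, we apply Lemma \ref{L5} with $\theta=1-1/\log p$.

\subsection{Proof of Lemma \ref{L2}}

\textbf{Part 1: A basic event.}
Let $\zeta=(\kappa-\ell-\tau)/3$ and $K=\lceil2\ell^2/(\ell^2-1)\rceil$. Let $\mathcal E$ be the event on which
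\begin{gather}
\|(P_{S\cup B}-P_S)\beps\|^2\le\tfrac12(1+\ell^2)u^2|B|\quad\text{for all }B\subset S^c,\label{E1}\\
c\min_{j\in S}|\widehat\beta^S_j|\ge(\ell+2\zeta)u,\label{E2}\\
\|\bX_S\tp\beps\|^2+\sum_{j\notin S}\big(|\bx_j\tp\beps|-\sqrt{2\log(p/s)}\big)_+^2\le su.\label{E3}
\end{gather}
Then $P(\mathcal E)\to1$. For (\ref{E1}), apply Lemma \ref{L5} for each $m\ge1$ with $N_0=p^m$, $d=m$ and $x=m\log\log p$. For (\ref{E2}), use (\ref{sup}) with $x=(\tau+\zeta)u$. For (\ref{E3}), integrating the sub-Gaussian tail gives $E(|\bx_j\tp\beps|-x)_+^2\le4e^{-x^2/2}$, so the left side has mean at most $5s$.

On $\mathcal E$, we have $\Delta\ge u^2\{(\ell^2-1)m/2-\ell^2k\}$. A pair with $\Delta\le0$ therefore has $k\ge1$ and $m\le Kk$. By (\ref{E1}), it also satisfies
\begin{equation}\label{drop}
\|(P_{S\cup B}-P_T)\by\|^2\le\RSS(S)-\RSS(S\cup B)+\lambda^2(k-m)\le\lambda^2k.
\end{equation}
Define
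\[
\rho=1-\ell^2/(\ell+\zeta)^2,\qquad C_1=\ell(1+\sqrt K)/\zeta,\qquad C_2=\ell+\sqrt{K+2}.
\]
Choose an integer $I_0\ge4C_2^2(K+2)/(\kappa\zeta)^2$ and put $\eta_0=1/\{(I_0+1)K\}$. It remains to exclude pairs with $1\le k\le\eta_0s$ and $m\le Kk$. Every model used below, together with $S$, involves at most $s+(I_0+1)Kk\le2s<M$ columns, so (\ref{spark}) applies.

\medskip\noindent\textbf{Part 2: Reduction to linked pairs.}
For $A'\subset S$ with $|A'|\le k$, let
\[
\mathcal H(A')=\{\bh:\ \supp(\bh)\subset S\cup B,\ \bX_{S\setminus A'}\tp\bX\bh=\mathbf 0,\ \|\bh\|\le C_1\sqrt k\}.
\]
Such an $\bh$ is determined by its coordinates in $A'\cup B$. Thus $\mathcal H(A')$ is a ball in a space of dimension at most $(K+1)k$. Call $(A,B)$ \emph{linked} if, for every $A'\subsetneq A$, some $\bh\in\mathcal H(A')$ has $|h_j|\ge1$ for at least $\rho|A\setminus A'|$ indices $j\in A\setminus A'$. This property does not depend on $\beps$.

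Suppose that $\mathcal E$ holds and some pair in the above range has $\Delta\le0$. Keeping $B$ fixed, replace $A$ by a minimal nonempty subset with $\Delta\le0$. By Part 1, the new pair is still in the range. We show that it is linked.

Let $A'\subsetneq A$ and $T'=(S\setminus A')\cup B$. Then $\Delta(A',B)\ge0$, by minimality or, if $A'$ is empty, by (\ref{E1}). Hence
\[
c^2\|\hb^{T'}_{A\setminus A'}\|^2\le\|\bX(\hb^{T'}-\hb^T)\|^2=\RSS(T)-\RSS(T')\le\lambda^2|A\setminus A'|.
\]
At least $\rho|A\setminus A'|$ indices in $A\setminus A'$ therefore have $c|\widehat\beta_j^{T'}|\le(\ell+\zeta)u$. By (\ref{E2}), the vector $\bh=c(\hb^{T'}-\hb^S)/(\zeta u)$ has $|h_j|\ge1$ at these indices. The normal equations give $\bX_{S\setminus A'}\tp\bX\bh=\mathbf 0$. Finally, by $T\subset T'$, (\ref{drop}) and (\ref{E1}),
\[
\zeta u\|\bh\|\le\|(P_{S\cup B}-P_{T'})\by\|+\|(P_{S\cup B}-P_S)\by\|\le\lambda(\sqrt k+\sqrt m).
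\]
So $\bh\in\mathcal H(A')$, as required.

\medskip\noindent\textbf{Part 3: Counting linked pairs.}
We claim that, uniformly in $k$ and $B$, at most $\exp\{o(k\log p)\}$ sets $A$ of size $k$ make $(A,B)$ linked.

Fix $A'$, and count the sets $J\subset S$ on which some $\bh\in\mathcal H(A')$ has all $|h_j|\ge1$. The ball $\mathcal H(A')$ contains a net of radius $\frac12\sqrt{k/\log p}$ with at most $(1+4C_1\sqrt{\log p})^{(K+1)k}$ points. Let $\bh'$ be the net point nearest to $\bh$. All but at most $k/\log p$ elements of $J$ lie in $\{j:|h_j'|\ge1/2\}$, which has at most $4C_1^2k$ elements. The exceptional elements can be chosen in at most $(s+1)^{k/\log p}\le e^k$ ways. So there are $\exp\{O(k\log\log p)\}$ sets $J$.

If $(A,B)$ is linked, we can start from $A'=\emptyset$ and repeatedly add such a set $J\subset A\setminus A'$ that contains at least a fraction $\rho$ of $A\setminus A'$. After $\lceil\log\log p\rceil$ steps, at most $(1-\rho)^{\log\log p}k$ elements of $A$ remain. The logarithm of the number of possible $A$ is thus at most
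\[
O\{k(\log\log p)^2\}+(1-\rho)^{\log\log p}k\log p=o(k\log p).
\]

\medskip\noindent\textbf{Part 4: A direction that hardly depends on $B$.}
For each $A$ and $1\le i\le I_0+1$, define
\[
d_i=\min\{\|(I-P_{(S\setminus A)\cup W})\bmu\|:\ W\subset S^c,\ |W|\le iKk\}.
\]
These numbers are nonincreasing in $i$, and (\ref{spark}) gives $d_i\ge c\|\bbeta_{0,A}\|\ge\kappa u\sqrt k$. Suppose that $d_1\le C_2u\sqrt k$. Then some $i\le I_0$ has $d_i^2-d_{i+1}^2\le C_2^2u^2k/I_0$. Fix such an $i$ and a set $W$ attaining $d_i$, and put
\[
\bv_A=(I-P_{(S\setminus A)\cup W})\bmu,\qquad\bv_{A,B}=(I-P_{T\cup W})\bmu.
\]
Then $\|\bv_{A,B}\|\ge d_{i+1}$, and $\|\bv_A-\bv_{A,B}\|^2\le d_i^2-d_{i+1}^2$ by Pythagoras' theorem. The corresponding unit vectors satisfy
\[
\|\be_A-\be_{A,B}\|\le2\|\bv_A-\bv_{A,B}\|/d_i\le2C_2/(\kappa\sqrt{I_0})\le\zeta/\sqrt{K+2}.
\]
Let $\Pi_{A,B}$ be the projection onto the span of $\bX_{S\cup B}$ and $\be_{A,B}$. All these objects are deterministic.

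Apply Lemma \ref{L5} for each $(k,m)$ with $x=k\log\log p$. Outside an event of probability at most $4\sum_{k\ge1}(Kk+1)(\log p)^{-k}\to0$, the following hold for all pairs in the range for which they are defined:
\begin{align}
\|(P_{S\cup B}-P_T)\beps\|&\le u\sqrt{(K+2)k},\label{n1}\\
|(\be_A-\be_{A,B})\tp\beps|&\le\zeta u\sqrt k,\label{n2}\\
|\be_A\tp\beps|&\le(\tau+\zeta)u\sqrt k,\label{n3}\\
\|(\Pi_{A,B}-P_S)\beps\|^2&\le u^2(m+\zeta^2k)\quad\text{if $(A,B)$ is linked}.\label{n4}
\end{align}
Indeed, all ranks are $O(k)$. The number of projections is at most $p^{(K+1)k}$ in (\ref{n1}) and (\ref{n2}), and at most $s^k$ in (\ref{n3}). In (\ref{n4}) it is at most $p^m\exp\{o(k\log p)\}$, by Part 3.

\medskip\noindent\textbf{Part 5: Conclusion.}
Suppose that $\mathcal E$ and (\ref{n1})--(\ref{n4}) hold, and that a linked pair has $\Delta\le0$. By (\ref{drop}) and (\ref{n1}), $d_1\le\|(P_{S\cup B}-P_T)\bmu\|\le C_2u\sqrt k$. So the vectors of Part 4 are defined, and
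\[
\be_{A,B}\tp\by=\|\bv_{A,B}\|+\be_{A,B}\tp\beps\ge(\kappa-\tau-2\zeta)u\sqrt k=(\ell+\zeta)u\sqrt k.
\]
The vector $\be_{A,B}$ lies in the range of $\Pi_{A,B}-P_T$. Hence
\[
\RSS(T)-\RSS(S)=\|(\Pi_{A,B}-P_T)\by\|^2-\|(\Pi_{A,B}-P_S)\beps\|^2\ge u^2\{(\ell+\zeta)^2k-m-\zeta^2k\}.
\]
This gives $\Delta\ge u^2\{2\ell\zeta k+(\ell^2-1)m\}>0$, a contradiction. With Part 2, this proves the lemma.

\subsection{Proof of Lemma \ref{L3}}

\textbf{Part 1: Conditioning on failure.}
We use Lemma \ref{L2} and the fact that there are at most $2^s(Ks+1)$ relevant choices of $(A,m)$. Along a subsequence, we obtain deterministic $A$ and $m$, with $k>\eta_0s$ and $m\le Kk$, such that
\[
\mathcal A=\mathcal E\cap\{\text{some admissible $(A,B)$ with $|B|=m$ has }\Delta\le0\}
\]
satisfies $-\log P(\mathcal A)=O(k)$. On $\mathcal A$, let $B$ be the first such set in a fixed order. Write $E_*$ for expectation given $\mathcal A$, including any auxiliary randomization. We may assume that $m/k\to z\in[0,K]$. Admissibility and $s<M/R$ give
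\begin{equation}\label{budget}
M-1-s\ge\max\{2m-k,\ k,\ (R-1)k-1\}\ge m.
\end{equation}

Let $\bZ=(I-P_{S\setminus A})\bX$, whose columns have norm at most one. Define
\[
\bgamma=\frac{\hb^T_B}{u\sqrt k},\qquad\bmu_A=\frac{\bZ\bbeta_0}{u\sqrt k},\qquad\bxi=\frac{\beps}{u\sqrt k},\qquad\bv=\bZ\bgamma-\bmu_A,
\]
where $\bgamma$ is extended by zeros outside $B$. The residual of model $T$ is $(I-P_{S\setminus A})\beps-u\sqrt k\,\bv$, and $\RSS(S)\le\|(I-P_{S\setminus A})\beps\|^2$. Thus $\Delta\le0$ implies
\begin{equation}\label{opt}
\|\bv\|^2\le2\bxi\tp\bv+\ell^2(1-m/k).
\end{equation}
Let $\bgamma'$ be supported on at most $M-1-s$ indices of $S^c$. Then $\bZ\bgamma'-\bmu_A=\bX\bdelta$ for a vector $\bdelta$ that equals $\bgamma'$ on $S^c$ and $-\bbeta_{0,A}/(u\sqrt k)$ on $A$. By (\ref{spark}),
\begin{equation}\label{key}
\|\bZ\bgamma'-\bmu_A\|^2\ge c^2\|\bdelta\|^2\ge\kappa^2+c^2\|\bgamma'\|^2.
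\end{equation}

\medskip\noindent\textbf{Part 2: Moment bounds and proof of (i).}
Let $j=O(k)$, and suppose that a random vector $\bw$ always lies in one of at most $\binom pje^{O(k)}$ deterministic subspaces of dimension $O(k)$. We have $\log\binom pj\le j\log(p/s)+s$. Lemma \ref{L5} and the Cauchy--Schwarz inequality then give
\begin{equation}\label{corr}
E_*\bxi\tp\bw\le\{\nu\sqrt{j/k}+o(1)\}(E_*\|\bw\|^2)^{1/2}.
\end{equation}
Put $V=E_*\|\bv\|^2$. By (\ref{opt}) and (\ref{corr}) with $\bw=\bv$ and $j=m$, $V$ is bounded. We may thus assume that $E_*\bxi\tp\bv$ has a finite limit $C$. If $z=0$, then $C\le0$, and (\ref{opt}) and (\ref{key}) give $\kappa\le\ell$, which is false. So $z>0$. With $a=\max(C,0)/(\nu z)$, (\ref{opt}) gives
\begin{equation}\label{Vup}
V\le G+za^2+o(1).
\end{equation}
Define
\[
\bar\bv=E_*\bv,\qquad r^2=E_*\|\bv-\bar\bv\|^2,\qquad g^2=E_*\|\bgamma\|^2,\qquad g_1=E_*\|\bgamma\|_1/\sqrt m.
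\]
These are bounded, since $V=\|\bar\bv\|^2+r^2$, $g_1\le g$ and $c^2g^2\le V$. We claim that
\begin{equation}\label{low}
r^2\ge za^2-o(1),\qquad g^2\ge g_1^2\ge za^2-o(1).
\end{equation}
Applying (\ref{corr}) to $\bar\bv$ with $j=0$ and to $\bv-\bar\bv$ with $j=m$ gives $C\le\nu\sqrt z\,r+o(1)$, which is the first claim. For the second, write $\bv=\bX\bdelta$ as in (\ref{key}), so that $\|\bdelta\|\le\|\bv\|/c$. By (\ref{E3}),
\[
\beps\tp\bv\le\sqrt{2\log(p/s)}\,\|\bgamma\|_1+\sqrt{su}\,\|\bdelta\|.
\]
Dividing by $u\sqrt k$ and taking expectations gives $C\le\nu\sqrt z\,g_1+o(1)$.

Since $V\ge r^2$, (\ref{Vup}) and (\ref{low}) give $G\ge0$. Since $V\ge\kappa^2+c^2g^2$ by (\ref{key}), they also give (i). If only pairs with $m=k$ are considered, then $z=1$.

\medskip\noindent\textbf{Part 3: Independent copies and proof of (ii) and (iii).}
Let $n_1\ge1$ and $0\le d\le m$ be integers with $n_1m+d\le M-1-s$, and put $\pi=d/m$. Take independent copies $(B^{(i)},\bgamma^{(i)},\bv^{(i)})$, $0\le i\le n_1$, from the conditional law given $\mathcal A$. Let $\widetilde\bgamma$ be the restriction of $\bgamma^{(0)}$ to a uniformly random $d$-subset of $B^{(0)}$. For $\alpha_0,\alpha_1\in[0,1]$ with $n_1\alpha_1+\pi\alpha_0=1$, set
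\[
\bgamma'=\alpha_1\sum_{i=1}^{n_1}\bgamma^{(i)}+\alpha_0\widetilde\bgamma,\qquad
\phi=n_1\alpha_1^2+\pi\alpha_0^2,\qquad D=\pi(1-\pi)\alpha_0^2.
\]
The cross terms in $E_*\|\bgamma'\|^2$ are nonnegative multiples of $\|E_*\bgamma\|^2$, so $E_*\|\bgamma'\|^2\ge\phi g^2$. Also
\[
\bZ\bgamma'-\bmu_A=\alpha_1\sum_{i=1}^{n_1}\bv^{(i)}+\pi\alpha_0\bv^{(0)}+\alpha_0\bZ(\widetilde\bgamma-\pi\bgamma^{(0)}).
\]
Given the copies, the last term has mean zero. The indicator vector of the random subset has covariance matrix at most $\pi(1-\pi)\{m/(m-1)\}I$, and $m\to\infty$. As the columns of $\bZ$ have norm at most one,
\[
E_*\|\bZ\bgamma'-\bmu_A\|^2\le\|\bar\bv\|^2+(\phi-D)r^2+Dg^2+o(1).
\]
Taking expectations in (\ref{key}) therefore gives
\[
V\ge\kappa^2+(1-\phi+D)r^2+(c^2\phi-D)g^2-o(1).
\]
Here $\phi-D=n_1\alpha_1^2+(\pi\alpha_0)^2\le1$. So (\ref{Vup}) and (\ref{low}) yield
\begin{equation}\label{copy}
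\kappa^2\le G+\omega\phi za^2+o(1)\qquad\text{provided that }D\le c^2\phi.
\end{equation}

For (ii), let $L=N(z)/z\ge1$. If $L=1$, then (ii) is (i). Otherwise, (\ref{budget}) allows $n_1=\lceil L\rceil-1$ and a choice of $d$ with $n_1+\pi\to L$. Take $\alpha_0=\alpha_1=1/(n_1+\pi)$. Then $\phi\to1/L$ and
\[
D/\phi=\frac{\pi(1-\pi)}{n_1+\pi}\le\max_{0\le x\le1}\frac{x(1-x)}{1+x}=(\sqrt2-1)^2\le c^2.
\]
Hence (\ref{copy}) gives (ii).

For (iii), take $n_1=1$, $d=m-k$, $\alpha_0=1/2$ and $\alpha_1=1-\pi/2$. Then $\pi\to f$ and $\phi=1-3\pi/4+\pi^2/4\le1-\pi/2$. Moreover $4(\phi-10D)=11\pi^2-13\pi+4>0$, so (\ref{copy}) applies when $c^2\ge1/10$.

\medskip\noindent\textbf{Part 4: Overlapping copies and proof of (iv).}
Here $m>k$ for large $n$. Let $J$ be a uniformly random $k$-subset of $B$. Let $\mathcal G$ be the $\sigma$-field generated by $J$ and the signs of the coordinates of $\bgamma$ in $J$. Let $(B^\circ,\bgamma^\circ)$ be a conditionally independent copy of $(B,\bgamma)$ given $\mathcal G$. Both $B$ and $B^\circ$ contain $J$, so $\bgamma'=(\bgamma+\bgamma^\circ)/2$ has at most $2m-k$ nonzero coordinates. By (\ref{budget}), (\ref{key}) applies to it.

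Since the signs on $J$ are $\mathcal G$-measurable,
\[
E_*\|E_*(\bgamma\mid\mathcal G)\|^2\ge k^{-1}E_*\big[\{E_*(\|\bgamma_J\|_1\mid\mathcal G)\}^2\big]\ge k^{-1}(E_*\|\bgamma_J\|_1)^2=(k/m)g_1^2.
\]
Hence $E_*\|\bgamma'\|^2\ge g^2/2+kg_1^2/(2m)\ge(1-f/2)za^2-o(1)$.

Put $\bv_1=E_*(\bv\mid\mathcal G)-\bar\bv$, $\bv_2=\bv-E_*(\bv\mid\mathcal G)$ and $r_i^2=E_*\|\bv_i\|^2$. Taking expectations in (\ref{key}) gives
\[
\|\bar\bv\|^2+r_1^2+r_2^2/2\ge\kappa^2+c^2(1-f/2)za^2-o(1).
\]
Since $V\ge t\|\bar\bv\|^2+r_1^2+r_2^2$, it follows that
\begin{equation}\label{two}
V\ge t\kappa^2+tc^2(1-f/2)za^2+(1-t)r_1^2+(1-t/2)r_2^2-o(1).
\end{equation}

Let $\chi=(1-t)/(1-t/2)\in(0,1)$, and write $\bv=\bar\bv+(1-\chi)\bv_1+(\chi\bv_1+\bv_2)$. The vector $\bv_1$ takes at most $\binom pk3^k$ values. The vector $\chi\bv_1+\bv_2$ lies in the span of $\bZ_B$, $\bmu_A$, $\bar\bv$ and $\bv_1$, for which there are at most $\binom pm4^m$ possibilities. By (\ref{corr}) and the Cauchy--Schwarz inequality,
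\[
za\le(1-\chi)r_1+\sqrt z\,(\chi^2r_1^2+r_2^2)^{1/2}+o(1)
\le(1/\chi+z-1)^{1/2}(\chi r_1^2+r_2^2)^{1/2}+o(1).
\]
Squaring and using $f=1-1/z$, we obtain
\[
(1-t)r_1^2+(1-t/2)r_2^2\ge za^2\Big(\frac{1-f}{1-t}+\frac f{1-t/2}\Big)^{-1}-o(1).
\]
Together with (\ref{two}) and (\ref{Vup}), this proves (iv).

\subsection{Proof of Lemma \ref{L4}}

Take $S=\{1,\ldots,s\}$ and write $\mathbb R^n=\mathbb R^s\times\mathbb R\times\mathbb R^{n'}$, where $n'=n-s-1$. Let $\beps'$ be the last block of $\beps$.

\medskip\noindent\textbf{Part 1: Nearly orthonormal vectors.}
For any constant $C\ge1$, there are deterministic unit vectors $\bw_j\in\mathbb R^{n'}$, $j\notin S$, with two properties:
\begin{itemize}
\item[(W1)] $\|\sum_j\delta_j\bw_j\|^2=\{1+o(1)\}\|\bdelta\|^2$ uniformly over $\bdelta\in\mathbb R^{S^c}$ with $\|\bdelta\|_0\le Cs$.
\item[(W2)] With probability tending to one, the largest of the $\bw_j\tp\beps'$ is at least $\{1-o(1)\}u$, and the $\lceil Cs\rceil$th largest is at least $\{\nu-o(1)\}u$.
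\end{itemize}
To see this, let $\bw_j=\bg_j/\|\bg_j\|$ with independent standard Gaussian vectors $\bg_j$. The singular values of an $n'\times d$ standard Gaussian matrix, $d\le n'$, lie within $\sqrt d+x$ of $\sqrt{n'}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $d=\lceil Cs\rceil$ and $x^2=4d\log p=o(n')$. A union bound gives (W1) and $\max_j|\|\bg_j\|/\sqrt{n'}-1|=o(1)$ with probability tending to one.

Next, the variables $\bg_j\tp\beps'/\|\beps'\|$ are independent $N(0,1)$, and $\|\beps'\|/\sqrt{n'}\to1$ in probability. For fixed $x>0$, the number of these variables exceeding $xu$ is binomial with mean $p^{1-x^2+o(1)}$. This mean diverges for $x<1$, and its ratio to $s$ diverges for $x<\nu$. So (W2) holds under the joint law of the $\bg_j$ and $\beps'$. By Fubini's theorem and Markov's inequality, some realization of the $\bw_j$ has both properties. Below, $C$ is taken large enough for each use.

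\medskip\noindent\textbf{Part 2: Errors in one covariate.}
Take $\bx_i=(c\be_i,\sqrt\omega,\mathbf 0)$ for $i\in S$ and $\bx_j=(\mathbf 0,0,\bw_j)$ for $j\notin S$. By (W1), $M>(R+1)s$ for large $n$. Let all true coefficients equal $\kappa'u/c$, where $\kappa'>\max(\kappa,\tau)$.

We have $c^2(\bX_S\tp\bX_S)^{-1}=I-\varrho\bone\bone\tp/s$ for some $\varrho\in(0,1)$. So $c(\hb^S-\bbeta_0)_S$ is distributed as a standard Gaussian vector with a common $O_P(s^{-1/2})$ shift in its coordinates. Thus $c\min_{i\in S}|\widehat\beta_i^S|=\{\kappa'-\tau+o_P(1)\}u$. Deleting the minimizing index $i$ increases the residual sum of squares by
\[
c^2(\widehat\beta_i^S)^2/(1-\varrho/s)=\{(\kappa'-\tau)^2+o_P(1)\}u^2.
\]
By (W2), adding the best false covariate decreases it by at least $\{1-o_P(1)\}u^2$. The two changes add, because true and false columns are orthogonal.

The addition proves case (i). The deletion, with $\kappa'<\ell+\tau$, proves case (ii). Both together, with $\kappa'<1+\tau$, prove case (iv) when $\kappa<1+\tau$.

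\medskip\noindent\textbf{Part 3: Parameters for a complete exchange.}
It remains to treat case (iii), and case (iv) with $\kappa<\nu\psi(c)$. We find $z>0$ and $a$ such that, with $G=G(z,a)$, $N=N(z)$, $L=N/z$ and $\kappa_1=(G+\omega z^2a^2/N)^{1/2}$,
\begin{equation}\label{par}
G>0,\qquad\kappa_1>\kappa,\qquad a\ge\nu,\qquad ca\le L\kappa_1.
\end{equation}
In case (iv), take $z=1$ and $a$ slightly below $\min(2\nu,\nu/c^2)$. Then $L=1$, $\ell$ plays no role, and $\kappa_1^2=2\nu a-c^2a^2\ge c^2a^2$ is close to $\nu^2\psi(c)^2$.

In case (iii), start from a feasible point of (\ref{F}) with $\kappa_1>\kappa$. It has $z>0$, because $\kappa\ge\ell$. The function $G$ is affine in $z$ and positive at $z=0$, so decreasing $z$ slightly makes $G>0$. As functions of $a$, both $G$ and $\kappa_1^2$ are concave quadratics, with maxima at $\nu$ and $\nu/(1-\omega/L)$ respectively. Moving $a$ to the nearest point between these two values decreases neither function.

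After this move, $\nu\ge(1-\omega/L)a\ge c^2a$, and so $\kappa_1^2\ge\ell^2(1-z)+z\nu a$. If $z\le1$, this gives $\kappa_1^2\ge z\nu a$. If $z>1$, it gives $\kappa_1^2\ge\nu a$, because $\kappa_1\ge\ell$. As $L\ge\max(1,1/z)$, in both cases $L^2\kappa_1^2\ge\nu a\ge c^2a^2$. This proves (\ref{par}).

\medskip\noindent\textbf{Part 4: The design and its robust spark.}
Let $m=\lfloor zs\rfloor$ and $m_1=\lceil Ns\rceil$. Define $\alpha>0$ by
\[
\kappa_1=\sqrt G\cosh\alpha,\qquad za\sqrt{\omega/N}=\sqrt G\sinh\alpha.
\]
For $\bdelta\in\mathbb R^p$, put
\[
t_1=\frac1{\sqrt s}\sum_{i\in S}\delta_i,\qquad t_2=\frac1{\sqrt{m_1}}\sum_{j\notin S}\delta_j,\qquad
\Lambda=ct_1\cosh\alpha+\sqrt\omega\,t_2\sinh\alpha.
\]
We claim that
\begin{equation}\label{form}
t_1^2-\Lambda^2\le\omega\|\bdelta\|^2\qquad\text{whenever }\|\bdelta\|_0\le s+m_1.
\end{equation}
Let $\bdelta$ have $\pi s$ nonzero coordinates in $S$. If $\pi\le\omega$, then $t_1^2\le\omega\|\bdelta\|^2$ and the claim holds. Otherwise put $\chi=1+(1-\pi)/N$. There are at most $\chi m_1$ nonzero coordinates outside $S$, so $\|\bdelta\|^2\ge t_1^2/\pi+t_2^2/\chi$. By the Cauchy--Schwarz inequality,
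\[
c^2t_1^2\cosh^2\alpha=(\Lambda-\sqrt\omega\,t_2\sinh\alpha)^2\le(\Lambda^2+\omega t_2^2/\chi)(1+\chi\sinh^2\alpha).
\]
By (\ref{par}), $N^{-1}\tanh^2\alpha=\omega a^2/(L\kappa_1)^2\le\omega/c^2\le\omega/(\pi-\omega)$. Therefore
\[
\frac{1+\chi\sinh^2\alpha}{\cosh^2\alpha}=1+\frac{1-\pi}N\tanh^2\alpha\le1+\frac{(1-\pi)\omega}{\pi-\omega}=\frac{c^2\pi}{\pi-\omega}.
\]
The last two displays give $(1-\omega/\pi)t_1^2\le\Lambda^2+\omega t_2^2/\chi$, which implies (\ref{form}).

For a small constant $\eta>0$, define the matrix $\bX^\circ$ by
\[
\bX^\circ\bdelta=\Big(\bdelta_S-(1-\sqrt\eta)\,t_1\bone/\sqrt s,\ \ \sqrt{1-\eta}\,\Lambda,\ \ \sum_{j\notin S}\delta_j\bw_j\Big).
\]
By (W1) and (\ref{form}), uniformly over $\|\bdelta\|_0\le s+m_1$,
\[
\|\bX^\circ\bdelta\|^2=\{1+o(1)\}\|\bdelta\|^2-(1-\eta)(t_1^2-\Lambda^2)\ge\{c^2+\eta\omega-o(1)\}\|\bdelta\|^2.
\]
The columns of $\bX^\circ$ have norms $1+O(1/s)$. Let $\bX$ be the matrix obtained by normalizing them, which changes no column span. For large $n$, its robust spark satisfies $M>s+m_1\ge\max(2m,Rs)$.

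\medskip\noindent\textbf{Part 5: A disjoint model beats the true one.}
Fix $\varsigma\in(\kappa/\kappa_1,1)$. Let $\bbeta^\circ=\varsigma\kappa_1c^{-1}u\bone_S$, and define $\bbeta_0$, supported on $S$, by $\bX\bbeta_0=\bX^\circ\bbeta^\circ$. Then Condition \ref{C2} holds. Let $B$ index the $m$ largest values of $\bw_j\tp\beps'$. The pair $(S,B)$ is admissible.

For $\bdelta=\varsigma au\bone_B-\bbeta^\circ$, the definition of $\alpha$ gives $\Lambda=-\varsigma u\sqrt s\,\{\sqrt G+o(1)\}$. Hence
\[
\|\bX^\circ\bdelta\|^2\le su^2\{\varsigma^2(G+za^2)+\eta\kappa_1^2/c^2+o(1)\}.
\]
The first two blocks of $\bX^\circ\bdelta$ are deterministic and have norm $O(u\sqrt s)$. So (W2) gives
\[
\beps\tp\bX^\circ\bdelta\ge su^2\{\varsigma z\nu a-o_P(1)\}.
\]
Now $\RSS(B)\le\|\beps-\bX^\circ\bdelta\|^2$ and $\RSS(S)=\|\beps\|^2-O_P(s)$. Therefore
\[
\frac{\Delta(S,B)}{su^2}\le\big\{\varsigma^2(G+za^2)-2\varsigma z\nu a-\ell^2(1-z)\big\}+\frac{\eta\kappa_1^2}{c^2}+o_P(1),
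\]
where the term in $\ell$ is absent in case (iv), since then $m=s$. The expression in braces vanishes at $\varsigma=1$, and its derivative there is $2G+2za(a-\nu)>0$. Choose $\varsigma$ close to one and then $\eta$ small. The right side is then negative with probability tending to one, which completes the proof.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018) Variable selection with Hamming loss. \emph{Ann. Statist.}, 46, 1837--1875.

Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366. North-Holland.

Derrida, B. (1985) A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.}, 46, 401--407.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Am. Statist. Ass.}, 96, 1348--1360.

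Foster, D. P. and George, E. I. (1994) The risk inflation criterion for multiple regression. \emph{Ann. Statist.}, 22, 1947--1975.

Frieze, A. and Kannan, R. (1999) Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 175--220.

Gao, M. and Aragam, B. (2025) Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Guo, Y., Zhu, Z. and Fan, J. (2020) Best subset selection is robust against design dependence. arXiv:2007.01478.

Hsu, D., Kakade, S. M. and Zhang, T. (2012) A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, no.~52.

Ji, P. and Jin, J. (2012) UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Ann. Statist.}, 40, 73--103.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014) Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.}, 15, 2723--2772.

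Ndaoud, M. and Tsybakov, A. B. (2020) Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory}, 66, 2517--2532.

Oliveira, R. I. (2016) The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Relat. Fields}, 166, 1175--1194.

Pisier, G. (1981) Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, exp.~5.

Roy, S., Tewari, A. and Zhu, Z. (2022) High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

Roy, S., Tewari, A. and Zhu, Z. (2023) Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259.

Shen, X., Pan, W., Zhu, Y. and Zhou, H. (2013) On constrained and regularized high-dimensional regression. \emph{Ann. Inst. Statist. Math.}, 65, 807--832.

Soubies, E., Blanc-F\'eraud, L. and Aubert, G. (2015) A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. \emph{SIAM J. Imaging Sci.}, 8, 1607--1639.

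Zhang, C.-H. and Zhang, T. (2012) A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27, 576--593.

Zhang, Y., Liu, W. and Yang, Y. (2026) A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

Zheng, Z., Fan, Y. and Lv, J. (2014) High dimensional thresholded regression and shrinkage effect. \emph{J. R. Statist. Soc.} B, 76, 627--649. arXiv:1605.03306.

\endgroup
\end{document}
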